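\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{dsfont}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ri}{\mathrm{i}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\loss}{loss}

\begin{document}

\title[Sharp uniqueness thresholds for unions of intervals]{Sharp Uniqueness Thresholds in Fourier Phase Retrieval for Finite Unions of Intervals}
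\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the dimension of the set of unions $\Omega\subset\R$ of $m$ intervals that cannot be recovered from $|\widehat{\one_\Omega}|$ up to translation and reflection. Xia and Xu settled the uniqueness problem for $m\le3$, and showed that for larger $m$ the exceptions form a nonempty null set in the $(2m-1)$-dimensional space of lengths and gaps. For every $m\ge4$, we prove that this set has dimension exactly $\lfloor 2m/3\rfloor+1$. More precisely, $\Omega$ is determined whenever its lengths and gaps span a space of dimension $r>\lfloor 2m/3\rfloor+1$ over $\Q$, and this threshold is optimal. Already for $r>m/2+2$ there are at most two inequivalent solutions, and the second one is given by an explicit formula involving three endpoints of $\Omega$. For every $m$ we also establish H\"older stability with exponent $2/3$, and Lipschitz stability when $r>m$; both statements are sharp for all $m\ge2$.

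The main tool is an optimal bound for cancellation in products of polynomials. If the Newton polytopes of $A$ and $B$ have dimension at least $k$, and that of $AB$ has dimension $r$, then $AB$ has at least $(k+1)(r-k+1)$ terms.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Fourier phase retrieval}

A diffraction experiment records the modulus of a Fourier transform and loses its phase. In one dimension, compact support is far from sufficient to restore the missing information, and further knowledge about the object is needed; see the survey \cite{Review}. For a homogeneous object, one knows that the unknown function is the indicator function of a set $\Omega$.

Xia and Xu \cite{XX} studied this problem when $\Omega\subset\R$ is a union of $m$ intervals. They proved that $|\widehat{\one_\Omega}|$ determines $\Omega$ up to translation and reflection if $m\le2$, and they gave a counterexample for each $m\ge3$. The revised version of their paper, to which our theorem numbers refer, also characterizes the exceptions for $m=3$ and proves uniqueness almost everywhere for every $m$. For $m\ge4$, these results do not say how large the exceptional set is or what it looks like. The stability estimates in \cite{XX} concern $m\le 2$.

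\subsection{Problem formulation}

As in \cite{XX}, let $\cI_m$ be the class of functions
\begin{equation}\label{eq:f}
f=\sum_{k=1}^m\one_{[e_{2k-1},e_{2k}]},\qquad e_1<e_2<\cdots<e_{2m},
\end{equation}
and put $\cI:=\bigcup_{m\ge1}\cI_m$. With $\widehat f(\omega)=\int f(x)\exp(-2\pi\ri\omega x)\,dx$ and $\sigma_i:=(-1)^{i-1}$, we have
\begin{equation}\label{eq:fourier}
2\pi\ri\omega\,\widehat f(\omega)=\sum_{i=1}^{2m}\sigma_i\exp(-2\pi\ri\omega e_i).
\end{equation}
Up to translation, $f$ is described by its vector of lengths and gaps,
\[
\ell(f):=(e_2-e_1,\,e_3-e_2,\,\ldots,\,e_{2m}-e_{2m-1})\in(0,\infty)^{2m-1}.
\]

\begin{defn}
Let $f,g\in\cI$.
\begin{enumerate}[(i)]
\item We write $f\sim g$ if $g$ is a translate of $f$ or of $f_-(x):=f(-x)$. The class of $f$ is denoted by $[f]$.
\item The \emph{solution set} of $f$ is $\cS(f):=\{h\in\cI:|\widehat h|=|\widehat f|\}$. We call $f$ \emph{uniquely determined} if $\cS(f)=[f]$. The \emph{exceptional set} is
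\[
\cE_m:=\{\ell(f): f\in\cI_m\text{ is not uniquely determined}\}.
\]
\item The \emph{rank} of $f$, written $\rk(f)$, is the dimension of the $\Q$-vector space spanned by the entries of $\ell(f)$.
\end{enumerate}
\end{defn}

Thus the lengths and gaps satisfy exactly $2m-1-\rk(f)$ independent rational linear relations. We consider the following questions.

\begin{enumerate}[{\bf Problem 1.}]
\item How many rational relations are needed for uniqueness to fail, and what is the dimension of $\cE_m$?
\item When the number of relations is close to this minimum, what is the solution set?
\item For arbitrary $m$, at what rate does $g\in\cI_m$ approach $\cS(f)$ as $|\widehat g|$ approaches $|\widehat f|$?
\end{enumerate}

\subsection{Our contribution}

Our main theorem solves Problem 1 for all $m\ge4$. By a \emph{rational cone} we mean a nonempty set defined by finitely many homogeneous linear equations and strict inequalities with rational coefficients.

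\begin{thm}\label{thm:main}
Let $m\ge4$ and $d_m:=\lfloor 2m/3\rfloor+1$.
\begin{enumerate}[(i)]
\item Every $f\in\cI_m$ with $\rk(f)>d_m$ is uniquely determined.
\item There exists $f\in\cI_m$ with $\rk(f)=d_m$ that is not uniquely determined.
\item The set $\cE_m$ is a finite union of rational cones, and $\dim\cE_m=d_m$.
\end{enumerate}
\end{thm}

In other words, the least number of independent relations that permits an ambiguity is $\lceil 4m/3\rceil-2$.

\begin{rem}
Functions with integer endpoints have rank one, so (i) does not apply to them individually. However, (iii) gives the order of magnitude of the number of exceptions, since a rational cone of dimension $d$ contains $\asymp N^d$ integer points of norm at most $N$. For fixed $m\ge4$ and $N\to\infty$, of the $\asymp N^{2m-1}$ positive integer vectors $\ell$ with entry sum at most $N$, the number lying in $\cE_m$ is $\asymp N^{d_m}$.
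\end{rem}

The second theorem describes the ambiguities in a range of ranks that extends well below $d_m$ when $m$ is large.

\begin{thm}\label{thm:structure}
Let $f\in\cI_m$ be as in \eqref{eq:f}, with $\rk(f)>m/2+2$. Then $\cS(f)$ consists of at most two equivalence classes. If there is a second class, it contains a function $g$ such that
\begin{equation}\label{eq:flip}
t(\omega)\,\widehat g(\omega)=\pm\,\overline{t(\omega)}\,\widehat f(\omega),\qquad\text{where}\quad t(\omega)=\sum_{i\in J}\sigma_i\exp(-2\pi\ri\omega e_i),
\end{equation}
for a fixed sign and a set $J\subset\{1,\ldots,2m\}$ of three indices.
\end{thm}

For $m=8,12,16,\ldots$, the description \eqref{eq:flip} can fail at rank $m/2+2$; see Remark \ref{rem:sharp}.

We turn to Problem 3. If $f\in\cI_m$, then $\cS(f)\subset\cI_m$ (see \cite{XX} or Section \ref{sec:main}). For $g\in\cI_m$, define the reconstruction error and the data error by
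\[
\delta_f(g):=\inf_{h\in\cS(f)}\|\ell(g)-\ell(h)\|_\infty,\qquad
\epsilon_f(g):=\bigl\||\widehat f|^2-|\widehat g|^2\bigr\|_2 .
\]
We call $f$ \emph{$\alpha$-stable} if there are $C,\epsilon_0>0$, depending on $f$, such that
\[
\delta_f(g)\le C\,\epsilon_f(g)^\alpha\qquad\text{for all }g\in\cI_m\text{ with }\epsilon_f(g)\le\epsilon_0 .
\]
No a priori bounds on the lengths or gaps of $g$ are imposed.

\begin{thm}\label{thm:stable}
Let $m\ge1$ and $f\in\cI_m$.
\begin{enumerate}[(i)]
\item The function $f$ is $2/3$-stable. If it is $\alpha$-stable for some $\alpha>2/3$, then it is $1$-stable.
\item If $\rk(f)>m$, then $f$ is uniquely determined and $1$-stable.
\item If $m\ge2$ and $f$ is symmetric about a point, then $f$ is not $\alpha$-stable for any $\alpha>2/3$. Such functions of rank $m$ exist.
\end{enumerate}
\end{thm}

\begin{rem}
For $m=2$, the exponent $2/3$ and its optimality are due to Xia and Xu \cite[Theorem 1.3 and Remark 3.2]{XX}, and part (iii) extends their example. Their constants are explicit, whereas ours come from compactness.
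\end{rem}

All three rank thresholds come from one algebraic inequality. For a nonzero Laurent polynomial $F$ in several variables, let $\#F$ be its number of terms. Its Newton polytope $N(F)$ is the convex hull of its set of exponents $\supp F$, and we put $\dim F:=\dim N(F)$.

\begin{thm}\label{thm:terms}
Let $A$ and $B$ be nonzero Laurent polynomials over $\CC$, and let $r=\dim(AB)$. For every integer $k$ with $0\le k\le\min\{\dim A,\dim B\}$,
\[
\#(AB)\ge(k+1)(r-k+1).
\]
\end{thm}

For each $k\le r/2$, equality holds for $(1+z_1+\cdots+z_k)(1+z_{k+1}+\cdots+z_r)$. When $\#(AB)=2m$, the cases $k=1,2,3$ read $r\le m$, $r\le 2m/3+1$ and $r\le m/2+2$.

\subsection{Related work}

\subsubsection{The turnpike problem and sparse phase retrieval}
Rosenblatt and Seymour \cite{RS} showed that finite sets with the same multiset of differences are related by reflecting one factor of a product in a group ring. We use this principle, together with the classical examples $U+V$ and $-U+V$. By a theorem of Bekir and Golomb \cite{BG}, a set of $n\neq6$ integers without repeated differences is determined by its differences. This collision-free condition underlies the uniqueness results for spike trains in \cite{RCLV} and the almost everywhere result in \cite{XX}. Beinert and Plonka \cite{BP} recover splines with collision-free knots. For step functions they require the first and last jumps to have different moduli, which excludes indicator functions. A collision is a single linear relation, so such conditions only confine the exceptions to a union of hyperplanes. Our hypotheses allow collisions. On the other hand, collision-free sets can have rank one, so neither type of hypothesis contains the other.

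\subsubsection{Polynomials with few terms}
The case $k=1$ of Theorem \ref{thm:terms} says that $F$ is irreducible if $\#F<2\dim F$. This criterion goes back to Schinzel \cite{Sch}, and on its own it would give $\dim\cE_m\le m$. When no cancellation occurs, $\#(AB)$ is the size of a sumset, for which dimension-dependent lower bounds were proved by Ruzsa \cite{Ruz}. There are also parallel results on the number of vertices of Minkowski decomposable polytopes \cite{PY,WY}. Counting vertices does not suffice here, since $N(AB)$ may be a simplex. We are not aware of an earlier proof of Theorem \ref{thm:terms} for $k\ge2$. Our Lemma \ref{lem:singular} uses the idea behind the tropical description of singular hypersurfaces in \cite{DFS,DT}.

\subsubsection{Rational relations among lengths}
A hypothesis on the number of rational relations also appears in work on Fuglede's conjecture. Bell \cite{Bell} proves that a spectral union of intervals tiles the line if its lengths satisfy at most four independent relations. The methods there are different from ours.

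\subsection{Organization of the paper}

Section \ref{sec:terms} contains the proof of Theorem \ref{thm:terms} and involves no Fourier analysis. Section \ref{sec:main} translates phase retrieval into a factorization problem, constructs the extremal examples, and proves Theorem \ref{thm:main}. Theorems \ref{thm:structure} and \ref{thm:stable} are proved in Sections \ref{sec:structure} and \ref{sec:stable}.

\section{The number of terms of a product}\label{sec:terms}

We write Laurent polynomials as $F=\sum_a c_az^a\in\CC[\Z^s]$. This ring has unique factorization, its units are the nonzero monomials, and $N(AB)=N(A)+N(B)$.

Let $\Pi\subset\R^s$ be a rational linear subspace. Group the terms of $F$ according to the coset of $\Pi$ that contains their exponent. The resulting nonzero polynomials are the \emph{slices} of $F$ along $\Pi$. Define
\[
\loss(F,\Pi):=\#F-(\text{number of slices})=\sum_{T\text{ a slice}}(\#T-1).
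\]
This number does not decrease when $\Pi$ or $\supp F$ is enlarged.

\begin{lem}\label{lem:slice}
Let $F=AB\ne0$, $r=\dim F$ and $d=\dim A$. Along the $d$-dimensional subspace parallel to $N(A)$, the polynomial $F$ has at least $r-d+1$ slices, each of which is $A$ times a slice of $B$. In particular,
\[
\#F\ge(d+1)(r-d+1).
\]
\end{lem}

\begin{proof}
The exponents of $A$ lie in one coset of the subspace, so multiplication by $A$ takes the slices of $B$ to the slices of $F$. Each slice of $F$ therefore has dimension $d$, and hence at least $d+1$ terms. The image of $\supp F$ in the quotient space has affine dimension $r-d$, so it has at least $r-d+1$ points.
\end{proof}

This bound is weak when both factors have dimension close to $r$. For that case we shall find a plane with large loss, using the singularities of the hypersurface $F=0$.

\begin{lem}\label{lem:singular}
Let $H\in\CC[\Z^s]$ with $\dim H=s$. Suppose that $H$ and all its first partial derivatives vanish on an irreducible subvariety $Z\subset(\CC^\times)^s$ of dimension $d$. Then there is a rational subspace $\Pi$ with
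\[
\dim\Pi\le s-d\qquad\text{and}\qquad\loss(H,\Pi)\ge s+1.
\]
\end{lem}

\begin{proof}
Write $H=\sum_ac_az^a$, and let $K=\CC(Z)$ be the function field of $Z$. Taking linear combinations of $H$ and the polynomials $z_i\,\partial H/\partial z_i$, we obtain
\begin{equation}\label{eq:affine}
\sum_{a\in\supp H}w(a)\,c_az^a=0\quad\text{in }K,\qquad\text{for every affine function }w:\R^s\to\CC.
\end{equation}
After renumbering, $z_1,\ldots,z_d$ is a transcendence basis of $K$ over $\CC$. Assign to these variables real weights that are linearly independent over $\Q$. The least weight of a term defines a valuation on $\CC(z_1,\ldots,z_d)$ that is trivial on $\CC$. Extend it to a valuation $v:K^\times\to\R$ of the finite extension $K$. (If $d=0$, then $v$ is trivial.)

The homomorphism $a\mapsto v(z^a)$ from $\Z^s$ to $\R$ has an image of rank at least $d$. Its kernel therefore spans a rational subspace $\Pi$ of dimension at most $s-d$. Since $\R$ is torsion-free, the kernel equals $\Pi\cap\Z^s$. Hence the supports $S_1,\ldots,S_q$ of the slices of $H$ along $\Pi$ are the level sets of $v(z^a)$ on $\supp H$. We order them by increasing value.

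Let $W_i$ be the space of affine functions that vanish on $S_1\cup\cdots\cup S_i$. Then $\dim W_0=s+1$, and $W_q=0$ because $\dim H=s$. The restriction map $W_{i-1}\to\CC^{S_i}$ has kernel $W_i$, and it is not surjective. Indeed, if some $w\in W_{i-1}$ were nonzero at exactly one point of $S_i$, then the sum in \eqref{eq:affine} would have a unique term of least valuation and could not vanish. Thus
\[
\dim W_{i-1}-\dim W_i\le|S_i|-1 .
\]
Summing over $i$ gives $s+1\le\loss(H,\Pi)$.
\end{proof}

A product is singular where both factors vanish. The factors need not have a common zero in the torus, so we pass to a compactification. We use the standard description of the toric variety of a polytope \cite[Chapters 2, 3 and 6]{CLS}. We also use the fact that the support of an effective ample divisor on a normal irreducible projective variety of dimension at least two is connected \cite[Corollary III.7.9]{Har}.

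\begin{lem}\label{lem:plane}
Let $F=AB\in\CC[\Z^r]$, where $\dim F=r\ge2$ and neither $A$ nor $B$ is a monomial. Then $\loss(F,\Pi)\ge r+1$ for some two-dimensional rational subspace $\Pi$.
\end{lem}

\begin{proof}
Every face $E$ of $P:=N(F)$ is uniquely the sum of a face of $N(A)$ and a face of $N(B)$. Let $F_E,A_E,B_E$ be the sums of the terms of $F,A,B$ on these faces. They are nonzero, and $F_E=A_EB_E$.

Let $X$ be the normal projective toric variety of $P$. It is the disjoint union of tori $O_E\cong(\CC^\times)^{\dim E}$ indexed by the nonempty faces of $P$. It is covered by the charts
\[
U_p=\operatorname{Spec}\CC[\Z^r\cap\operatorname{cone}(P-p)],\qquad p\text{ a vertex of }P.
\]
Write $p=p_A+p_B$ with $p_A,p_B$ vertices of $N(A),N(B)$. The functions $z^{-p_A}A$ and $z^{-p_B}B$ are regular on $U_p$, and they are local equations of effective Cartier divisors $D_A$ and $D_B$ on $X$. On $O_E$ these equations restrict to $A_E$ and $B_E$, up to monomial factors. The sum $D_A+D_B$ is the zero divisor of the section $F$ of the ample line bundle associated with $P$.

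Both divisors are nonempty, because $A$ and $B$ are not monomials. Their union is connected, so they intersect. The intersection is locally given by two equations. By Krull's height theorem, it has an irreducible component $Y$ of dimension at least $r-2$. Let $O_E$ be the orbit that contains the generic point of $Y$, and put $Z:=Y\cap O_E$. Then $Z$ is irreducible, $\dim Z\ge r-2$, and $A_E=B_E=0$ on $Z$. Since $A_E\ne0$, we have $\dim E>\dim Z$, so $E$ is either $P$ or a facet. After division by a monomial, $F_E$ is a Laurent polynomial of full dimension on $O_E$. By the product rule, it vanishes on $Z$ together with its first partial derivatives.

\textbf{Case 1: $E=P$.} Lemma \ref{lem:singular} gives a subspace of dimension at most two with loss at least $r+1$. Enlarge it to a rational plane if necessary.

\textbf{Case 2: $E$ is a facet.} Lemma \ref{lem:singular}, applied to $F_E$ with $s=r-1$, gives a rational line $\Pi_0$ with
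\[
\loss(F,\Pi_0)\ge\loss(F_E,\Pi_0)\ge r.
\]
As $r\ge2$, there are $a,b\in\supp F$ with $a-b\notin\Pi_0$. Passing to $\Pi:=\Pi_0+\R(a-b)$ merges at least two slices, and so $\loss(F,\Pi)\ge r+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:terms}]
Put $F=AB$. After multiplying $A$ and $B$ by monomials, all their exponents lie in the $r$-dimensional subspace parallel to $N(F)$. We may therefore assume that $A,B\in\CC[\Z^r]$.

We use induction on $k$. For $k=0$ the claim $\#F\ge r+1$ is clear. Let $k\ge1$. The function $\varphi(x):=(x+1)(r-x+1)$ is concave and satisfies $\varphi(x)=\varphi(r-x)$. If $2k>r$, the claim follows from the case $r-k<k$. So assume that $2k\le r$.

If one of the factors has dimension $d\le r-k$, then $k\le d\le r-k$, and Lemma \ref{lem:slice} gives $\#F\ge\varphi(d)\ge\varphi(k)$.

Otherwise both factors have dimension at least $r-k+1\ge k+1$. Take $\Pi$ from Lemma \ref{lem:plane}, and choose a basis of $\Z^r$ whose first two vectors span $\Pi$. Substitute for $(z_1,z_2)$ a point of $(\CC^\times)^2$ at which no slice of $A$, $B$ or $F$ becomes zero. This gives an identity $F'=A'B'$ in $r-2$ variables, in which the supports are the projections of the original supports along $\Pi$. Hence
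\[
\dim F'=r-2,\qquad \dim A',\ \dim B'\ge k-1,\qquad \#F'=\#F-\loss(F,\Pi).
\]
The induction hypothesis gives $\#F'\ge k(r-k)$. Therefore
\[
\#F\ge k(r-k)+r+1=(k+1)(r-k+1).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{Reduction to a factorization problem}

Given finitely many functions in $\cI$, let $\Gamma\subset\R$ be a finitely generated subgroup that contains all their endpoints. Since $\Gamma\cong\Z^s$ for some $s$, the group ring $\Q[\Gamma]$ is a ring of Laurent polynomials. It has the involution $(\sum c_az^a)^*:=\sum c_az^{-a}$. We write $F\doteq G$ if $F$ and $G$ differ by a unit factor, and we call $F$ \emph{reciprocal} if $F^*\doteq F$.

The \emph{endpoint polynomial} of the function \eqref{eq:f} is
\[
F:=\sum_{i=1}^{2m}\sigma_iz^{e_i}\in\Q[\Gamma].
\]
It satisfies $\#F=2m$ and $\dim F=\rk(f)$. Let $G$ be the endpoint polynomial of $g\in\cI$. By \eqref{eq:fourier} and the linear independence of exponentials,
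\begin{equation}\label{eq:homometric}
|\widehat f|=|\widehat g|\iff FF^*=GG^*.
\end{equation}
The constant term of $FF^*$ is $2m$, so $\cS(f)\subset\cI_m$. The endpoint polynomial of $f_-$ is $-F^*$, and a function in $\cI$ is determined by its set of endpoints. Hence $f\sim g$ if and only if $G\doteq F$ or $G\doteq F^*$.

The next lemma is the factorization principle of \cite{RS}. Its proof by greatest common divisors is the one given for a single variable in \cite[Theorem 4.2]{XX}.

\begin{lem}\label{lem:factor}
Let $F,G\in\Q[\Gamma]$ satisfy $FF^*=GG^*\neq0$, $G\not\doteq F$ and $G\not\doteq F^*$. Then there are non-reciprocal $A,B\in\Q[\Gamma]$ such that
\[
F=AB,\qquad G\doteq A^*B,\qquad G^*\doteq AB^*.
\]
\end{lem}

\begin{proof}
Let $B=\gcd(F,G)$, and write $F=AB$ and $G=CB$. Then $AA^*=CC^*$ with $A$ and $C$ coprime, so $A\mid C^*$ and $C\mid A^*$. Thus $C\doteq A^*$. If $A$ were reciprocal we would have $G\doteq F$, and if $B$ were reciprocal we would have $G\doteq F^*$.
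\end{proof}

\begin{prop}\label{prop:bound}
In the situation of Lemma \ref{lem:factor}, assume that all nonzero coefficients of $F$ are $\pm1$. Then $\#F\ge3\dim F-3$.
\end{prop}

\begin{proof}
Put $r=\dim F$. Monomials are reciprocal, so $A$ and $B$ have positive dimension. If both have dimension at least two, apply Theorem \ref{thm:terms} with $k=2$.

Otherwise we may assume that $\dim A=1$. By Lemma \ref{lem:slice}, $F$ has at least $r$ slices, each divisible by $A$. None of them is a monomial. A slice with two terms is a unit times $x^n\pm1$, where $x=z^\gamma$ for a primitive element $\gamma$ of $\Gamma$. Its divisors in $\Q[\Gamma]$ are, up to units, products of cyclotomic polynomials in $x$. These are reciprocal, while $A$ is not. Hence every slice has at least three terms, and $\#F\ge3r$.
\end{proof}

\begin{rem}
Proposition \ref{prop:bound} also applies to the turnpike problem, with $F=\sum_{a\in S}z^a$. A set $S\subset\R$ of $n$ points is determined by its multiset of differences, up to translation and reflection, whenever these differences span a space of dimension greater than $n/3+1$ over $\Q$.
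\end{rem}

\subsection{The exceptional set}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove the three parts in turn.

\textbf{Step 1: The upper bound.}
If $f\in\cI_m$ is not uniquely determined, then \eqref{eq:homometric} and Proposition \ref{prop:bound} give $2m\ge3\rk(f)-3$. Thus $\rk(f)\le d_m$, which is (i).

\textbf{Step 2: The extremal examples.}
Write $m=3j-\nu$ with $j\ge2$ and $\nu\in\{0,1,2\}$, so that $d_m=2j+1-\nu$. Let $K$ be a union of $j$ disjoint closed intervals with convex hull $[0,L]$. Denote its lengths by $\lambda_1,\ldots,\lambda_j$ and its gaps by $\gamma_1,\ldots,\gamma_{j-1}$, from left to right. We choose $K$ and two numbers $a,b>0$ subject to the following conditions:
\begin{itemize}
\item $\lambda_1=a$ if $\nu\ge1$, and $\gamma_1=a$ if $\nu=2$;
\item all other lengths are less than $a$, and all other gaps are greater than $a$;
\item $\lambda_j<\lambda_1$ and $b>a+L$.
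\end{itemize}
This leaves $2j+1-\nu$ free parameters, including $a$ and $b$. They range over a nonempty open set, so we can take them linearly independent over $\Q$. Put
\[
\Omega:=K\cup(K+a)\cup(K+b),\qquad \Omega':=K\cup(K+b-a)\cup(K+b).
\]

Since $\lambda_i\le a\le\gamma_i$, the intervals of $K$ and $K+a$ alternate and have disjoint interiors. Exactly $\nu$ consecutive pairs touch, so $M:=K\cup(K+a)$ has $2j-\nu$ components. As $b>a+L$, the unions
\[
\Omega=M\cup(K+b)\qquad\text{and}\qquad\Omega'=K\cup(M+b-a)
\]
are disjoint. Hence $f:=\one_\Omega$ and $g:=\one_{\Omega'}$ belong to $\cI_m$.

Let $u(\omega):=1+\exp(-2\pi\ri\omega a)+\exp(-2\pi\ri\omega b)$. For real $\omega$,
\[
\widehat f(\omega)=u(\omega)\,\widehat{\one_K}(\omega),\qquad
\widehat g(\omega)=\exp(-2\pi\ri\omega b)\,\overline{u(\omega)}\,\widehat{\one_K}(\omega),
\]
so $|\widehat f|=|\widehat g|$. The factors have isolated zeros and may be cancelled. Both sets have convex hull $[0,b+L]$, so $f\sim g$ would mean that $g=f$ or $g(x)=f(b+L-x)$. In the first case, cancelling $\widehat{\one_K}$ gives $b=2a$, which is impossible since $L>a$. In the second case, cancelling $\overline u$ gives $K=L-K$, which is impossible since $\lambda_j<\lambda_1$. Thus $f\not\sim g$.

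The endpoints of $\Omega$ include $0$, $a+L$, and all endpoints of $K+b$. The $\Q$-span of their differences therefore contains $a$, $b$, and every $\lambda_i$ and $\gamma_i$. Hence $\rk(f)=2j+1-\nu=d_m$, which proves (ii).

\textbf{Step 3: The dimension.}
Consider the pairs $(\ell(f),\ell(g))$ with $f,g\in\cI_m$. The endpoint differences of $f$ and of $g$ are finitely many integer linear forms in such a pair. Whether $FF^*=GG^*$ depends only on which of these forms take equal values. The same is true of the relation $f\sim g$, which says that $\ell(g)$ is $\ell(f)$ or its reversal. So the pairs with $|\widehat f|=|\widehat g|$ and $f\not\sim g$ form a union of cells of a finite arrangement of rational hyperplanes through the origin. Each cell is a rational cone. By Fourier--Motzkin elimination, so is its projection to the first factor. Thus $\cE_m$ is a finite union of rational cones.

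The number $\rk(f)$ is the dimension of the smallest rational subspace that contains $\ell(f)$. A rational cone of dimension $d$ is open in a rational subspace of dimension $d$, and it is not covered by the countably many rational subspaces of smaller dimension. The largest rank on such a cone is therefore $d$. It follows that $\dim\cE_m$ is the largest rank of a function in $\cI_m$ that is not uniquely determined. By Steps 1 and 2, this is $d_m$.
\end{proof}

For example, when $m=4$, Step 2 gives the three-parameter family
\begin{align*}
\Omega&=[0,c]\cup[3a,a+c]\cup[b,a+b]\cup[2a+b,b+c],\\
\Omega'&=[0,a]\cup[2a,c]\cup[b-a,b-a+c]\cup[2a+b,b+c],
\end{align*}
where $0<2a<c<3a$ and $b>a+c$.

\section{Proof of Theorem \ref{thm:structure}}\label{sec:structure}

We use the following theorem of Ljunggren \cite{Lj} and Tverberg \cite{Tv}: for integers $n>k>0$ and any choice of signs, the polynomial obtained from $x^n\pm x^k\pm1$ by removing all cyclotomic factors is constant or irreducible over $\Q$.

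\begin{lem}\label{lem:trinomial}
Let $T\in\Q[\Gamma]$ be nonzero, with at most three terms and with coefficients $\pm1$. Counted with multiplicity, $T$ has at most one non-reciprocal irreducible factor in $\Q[\Gamma]$. It has none if $\#T\le2$.
\end{lem}

\begin{proof}
The case $\#T\le2$ was treated in the proof of Proposition \ref{prop:bound}. Let $\#T=3$. If $\dim T=2$, then $T$ is irreducible by Theorem \ref{thm:terms} with $k=1$. If $\dim T=1$, then $T\doteq x^n\pm x^k\pm1$ with $x=z^\gamma$ and $\gamma$ primitive in $\Gamma$. Since $\gamma$ is part of a basis of $\Gamma$, the factorization in $\Q[\Gamma]$ is the same as in $\Q[x,x^{-1}]$, and the quoted theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
Put $r=\rk(f)$. The hypothesis says that
\begin{equation}\label{eq:hyp}
\#F=2m<4(r-2).
\end{equation}
We may assume that $f$ is not uniquely determined. Proposition \ref{prop:bound} and the parity of $2m$ then give $3r-3\le2m\le4r-10$, so $r\ge7$.

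\textbf{Step 1: Every other class has the form \eqref{eq:flip}.}
Let $g\in\cS(f)$ with $g\not\sim f$, and take $A,B$ from Lemma \ref{lem:factor}. By \eqref{eq:hyp} and Theorem \ref{thm:terms} with $k=3$, one factor has dimension at most two. Replacing $g$ by $g_-$ interchanges the roles of the factors, so we may assume that $\dim A\le2$ and $G\doteq A^*B$.

By Lemma \ref{lem:slice}, $F$ has at least $r-1$ slices divisible by $A$. By \eqref{eq:hyp}, one of them, say $T$, has at most three terms. Since $A$ is not reciprocal, it has a non-reciprocal irreducible factor $R$. Lemma \ref{lem:trinomial} shows that $\#T=3$, and that $T/R$ and $A/R$ are reciprocal. From $AG\doteq A^*F$ we deduce
\begin{equation}\label{eq:R}
RG\doteq R^*F\qquad\text{and}\qquad TG\doteq T^*F.
\end{equation}
The terms of least exponent in $TG$ and $T^*F$ have coefficients $\pm1$. So after a translation of $g$ we have $TG=\pm T^*F$. Since $T$ consists of three terms of $F$, this is \eqref{eq:flip}, by \eqref{eq:fourier}.

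\textbf{Step 2: There is only one other class.}
Let $g_1,g_2\in\cS(f)\setminus[f]$, and choose $\Gamma$ to contain the endpoints of all three functions. Step 1 gives non-reciprocal irreducible factors $R_1,R_2$ of $F$. If $R_1\doteq R_2$, then $g_1\sim g_2$ by \eqref{eq:R}.

Otherwise $R_1R_2$ divides $F$, and $d:=\dim(R_1R_2)\le4$. If $d\le2$, then as in Step 1 some slice with at most three terms is divisible by $R_1R_2$, contrary to Lemma \ref{lem:trinomial}. If $d\in\{3,4\}$, then Lemma \ref{lem:slice} and $r\ge7$ give
\[
\#F\ge(d+1)(r-d+1)\ge4(r-2),
\]
contrary to \eqref{eq:hyp}.
\end{proof}

\begin{rem}\label{rem:sharp}
Let $m=4j$ with $j\ge2$. Take a union $K$ of $j$ intervals and a set $U=\{0,a,b,c\}$ whose mutual distances exceed the diameter of $K$. Choose $a,b,c$ and the lengths and gaps of $K$ linearly independent over $\Q$. Then $f=\one_{U+K}$ has rank $2j+2=m/2+2$, and $g=\one_{-U+K}$ lies in $\cS(f)$. Here $F=AB$ and $G=A^*B$, where $\supp A$ and $\supp B$ are the vertex sets of simplices of dimension at least three. These factors are non-reciprocal, so $g\not\sim f$. They are irreducible by Theorem \ref{thm:terms} with $k=1$. A relation $TG\doteq T^*F$ would force $A\mid T$, and $TG^*\doteq T^*F$ would force $B\mid T$. Both are impossible for a trinomial $T$, since $\dim T\le2$. Hence no member of $[g]$ satisfies \eqref{eq:flip}.
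\end{rem}

\section{Proof of Theorem \ref{thm:stable}}\label{sec:stable}

Let $C_h:=h*h_-$ denote the autocorrelation of $h$. By Plancherel's theorem, $\epsilon_f(g)=\|C_f-C_g\|_2$. We first show that a small data error prevents $g$ from degenerating.

\begin{lem}\label{lem:compact}
If $f,g_n\in\cI_m$ and $\epsilon_f(g_n)\to0$, then a subsequence of $\ell(g_n)$ converges to $\ell(h)$ for some $h\in\cS(f)$.
\end{lem}

\begin{proof}
The functions $C_{g_n}$ and $C_f$ are $2m$-Lipschitz, so convergence in $L^2(\R)$ implies that $\eta_n:=\|C_{g_n}-C_f\|_\infty\to0$. In particular, the total lengths $C_{g_n}(0)$ are bounded. Choose $L$ such that $C_f$ vanishes outside $[-L,L]$.

Translate $g_n$ so that one of its longest intervals starts at $0$. If $[x,x+\lambda]$ is any of its intervals, then $C_{g_n}(x)\ge\lambda$. Hence $\lambda\le\eta_n$ whenever $|x|>L$. Along a subsequence, each of the $m$ intervals therefore has convergent endpoints or has length tending to zero. So $g_n$ converges in $L^1$ to the indicator function $h$ of a union of at most $m$ intervals, and $C_h=C_f$. After discarding isolated points, $h\in\cS(f)\subset\cI_m$. Consequently no interval disappears and no two intervals merge in the limit, which gives $\ell(g_n)\to\ell(h)$.
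\end{proof}

Next fix $h\in\cI_m$, with endpoints $e_1<\cdots<e_{2m}$. Put
\[
D:=\{e_i-e_j:1\le i,j\le 2m\},\qquad \Sigma:=\{w\in\R^{2m}:w_1=0,\ \|w\|_\infty=1\}.
\]
For $w\in\Sigma$ and small $\tau>0$, let $h_{\tau,w}\in\cI_m$ have the endpoints $e_i+\tau w_i$. Up to translation, this parametrizes all $g$ with $\ell(g)$ close to but different from $\ell(h)$, and
\begin{equation}\label{eq:tau}
\frac{\tau}{2m}\le\|\ell(h_{\tau,w})-\ell(h)\|_\infty\le2\tau.
\end{equation}
For $d\in D$, define
\[
\kappa_d(w):=\sum_{e_i-e_j=d}\sigma_i\sigma_j(w_i-w_j).
\]
We call $h$ \emph{degenerate} if some $w\in\Sigma$ satisfies $\kappa_d(w)=0$ for all $d\in D$.

\begin{lem}\label{lem:local}
There are $c,C,\tau_0>0$, depending on $h$, such that the following hold for $0<\tau<\tau_0$ and $w\in\Sigma$.
\begin{enumerate}[(a)]
\item We have $\epsilon_h(h_{\tau,w})\ge c\tau^{3/2}$.
\item If $h$ is not degenerate, then $\epsilon_h(h_{\tau,w})\ge c\tau$.
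\item If $\kappa_d(w)=0$ for all $d\in D$, then $\epsilon_h(h_{\tau,w})\le C\tau^{3/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
The distributional derivative of $h$ has mass $\sigma_i$ at $e_i$, and that of $h_-$ has mass $-\sigma_j$ at $-e_j$. Convolving them and integrating twice gives
\[
C_h(x)=-\sum_{i,j}\sigma_i\sigma_j\,(x-e_i+e_j)_+ ,
\]
where $s_+:=\max\{s,0\}$. Hence $\Delta:=C_{h_{\tau,w}}-C_h$ satisfies
\[
\Delta(x)=\tau\sum_{d\in D}\phi_{d,w}\Bigl(\frac{x-d}{\tau}\Bigr),\qquad
\phi_{d,w}(s):=\sum_{e_i-e_j=d}\sigma_i\sigma_j\bigl(s_+-(s-w_i+w_j)_+\bigr).
\]
The function $\phi_{d,w}$ equals $0$ for $s\le-2$ and $\kappa_d(w)$ for $s\ge2$. Choose $\tau_0$ less than one twelfth of the smallest distance between points of $D$. Then the windows $[d-3\tau,d+3\tau]$ are disjoint, and they cover at most half of each gap of $D$.

(a) On the window about $d$, the function $\Delta$ equals $\tau\phi_{d,w}((x-d)/\tau)$ plus a constant. Thus
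\[
\|\Delta\|_2^2\ge\tau^3\Phi(w),\qquad \Phi(w):=\sum_{d\in D}\min_{\beta\in\R}\int_{-3}^3|\phi_{d,w}(s)-\beta|^2\,ds.
\]
Since $\Phi$ is continuous and $\Sigma$ is compact, it suffices to show that $\Phi(w)>0$ for each $w\in\Sigma$. Let $p$ be the largest index at which $w$ is maximal, and $q$ the smallest index at which it is minimal. Then $0<w_p-w_q\le2$. Any pair $(i,j)$ with $w_i-w_j=w_p-w_q$ has $i\le p$ and $j\ge q$. If it also satisfies $e_i-e_j=e_p-e_q$, then $(i,j)=(p,q)$. So for $d=e_p-e_q$, the slope of $\phi_{d,w}$ jumps by $\pm1$ at $s=w_p-w_q$. This function is not constant on $[-3,3]$, and $\Phi(w)>0$.

(b) Between the window about $d$ and the next window, $\Delta$ equals the constant $\tau\sum_{d'\le d}\kappa_{d'}(w)$. The sum of all the $\kappa_d(w)$ is zero, because $\kappa_{-d}=-\kappa_d$. If $h$ is not degenerate, then for each $w\in\Sigma$ some partial sum with $d<\max D$ is nonzero. By compactness, the largest modulus of these partial sums has a positive lower bound on $\Sigma$. Integrating over the corresponding gap proves (b).

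(c) In this case $\Delta$ vanishes outside the windows and is $O(\tau)$ inside them. The windows have total length $O(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Note that $\epsilon_h=\epsilon_f$ for every $h\in\cS(f)$.

\textbf{Step 1: Proof of (i).}
Let $\alpha=1$ if no member of $\cS(f)$ is degenerate, and $\alpha=2/3$ otherwise. Suppose that $f$ is not $\alpha$-stable. Then there are $g_n\in\cI_m$ with $\epsilon_f(g_n)\to0$ and $\delta_f(g_n)>n\,\epsilon_f(g_n)^\alpha$. By Lemma \ref{lem:compact}, after passing to a subsequence and translating, $g_n=h_{\tau_n,w_n}$ with $h\in\cS(f)$, $w_n\in\Sigma$ and $\tau_n\to0$. By \eqref{eq:tau} and Lemma \ref{lem:local}(a) or (b), for large $n$,
\[
\delta_f(g_n)\le2\tau_n\le2c^{-\alpha}\epsilon_f(g_n)^\alpha ,
\]
a contradiction. So $f$ is $\alpha$-stable, and in either case it is $2/3$-stable.

Now suppose that some $h\in\cS(f)$ is degenerate, and take a corresponding $w\in\Sigma$. By Lemma \ref{lem:local}(a), $\ell(h)$ is an isolated point of $\ell(\cS(f))$. Hence \eqref{eq:tau} gives $\delta_f(h_{\tau,w})\ge\tau/(2m)$ for small $\tau$, while $\epsilon_f(h_{\tau,w})\le C\tau^{3/2}$ by Lemma \ref{lem:local}(c). Thus $f$ is not stable with any exponent greater than $2/3$. This completes the proof of (i).

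\textbf{Step 2: Proof of (ii).}
If $\rk(f)>m$, then $\#F<2\dim F$. By Theorem \ref{thm:terms} with $k=1$, the polynomial $F$ is irreducible in $\CC[\Gamma]$, for any choice of $\Gamma$. Lemma \ref{lem:factor} then shows that $\cS(f)=[f]$. All members of $[f]$ have the same rank. By Step 1, it therefore suffices to prove that a function $f$ of rank greater than $m$ is not degenerate.

Suppose that $w\in\Sigma$ satisfies $\kappa_d(w)=0$ for all $d$, and put $W:=\sum_i\sigma_iw_iz^{e_i}\ne0$. Then
\[
WF^*-FW^*=\sum_{d\in D}\kappa_d(w)z^d=0,
\]
so the prime $F$ divides $F^*$ or $W$. In the first case $F\doteq F^*$. Then $\ell(f)$ equals its reversal and has at most $m$ distinct entries, contrary to $\rk(f)>m$. In the second case, the inclusion $N(W)\subset N(F)$ forces $W$ to be a scalar multiple of $F$. Then $w$ is constant, contrary to $w\in\Sigma$.

\textbf{Step 3: Proof of (iii).}
Let $f$ be symmetric and $m\ge2$. Write $i':=2m+1-i$, so that $e_i+e_{i'}$ does not depend on $i$. Define $w\in\Sigma$ by $w_2=w_{2m-1}=1$ and $w_i=0$ otherwise. Then $w_{i'}=w_i$. The involution $(i,j)\mapsto(j',i')$ preserves $e_i-e_j$ and $\sigma_i\sigma_j$, and it changes the sign of $w_i-w_j$. Hence $\kappa_d(w)=0$ for all $d$. So $f$ is degenerate, and Step 1 excludes every exponent greater than $2/3$. Finally, the first $m$ entries of $\ell(f)$ can be prescribed freely for a symmetric $f$. Taking them linearly independent over $\Q$ gives $\rk(f)=m$.
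\end{proof}

\end{document}
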